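# THE LIMITS OF VARIANCE REDUCTION IN LOCAL POLYNOMIAL SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the variance of a local polynomial estimator can be reduced without inflating its maximum bias. The setting is estimation at a point of $\mathbb R^d$ over a known Hölder class of smoothness $\beta$, with Gaussian errors and an arbitrary design. If $d=1$ or $\beta\le1$, a suitable bandwidth matches the bias and variance of any estimator up to constant factors, for every design. In all other cases, some designs allow a variance reduction of order $n$ over every local polynomial fit of bounded degree whose weights do not depend on the responses. Such fits can also miss the minimax rate for a fixed pair of discrete design and test distributions. In every dimension, all the available reduction is achieved, up to constants, by averaging interpolation rules that each use a bounded number of observations. For $\beta=2$ this number must grow like $2^d$. For $\beta=2$ and a regular random design, the largest asymptotic reduction over local linear regression is of exact order $2^{d/2}/d^2$.

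**1. Introduction.** Local polynomial regression owes much of its standing to its design adaptivity and its minimax efficiency; see Fan [8, 9]. Nevertheless, Cheng, Peng and Wu [5] lowered the variance of the local linear estimator by a factor of up to $16/5$, leaving the asymptotic bias at each fixed smooth function unchanged. They interpolate estimates computed at nearby points and then average. As they observe, their result and Fan's rest on different assumptions: Fan's class only requires the function to be nearly linear about the point of estimation. This raises a basic question. If the regression function is smooth everywhere, and bias is measured uniformly over the smoothness class, how much variance can be removed, and by what means?

We answer this question for pointwise estimation over a known Hölder class, with Gaussian errors. First, for one covariate, or for smoothness at most one, the usual local polynomial estimator is optimal in bias and variance up to constants. This holds for every design on which it is defined and against all competitors, linear or not. Second, in every other case local polynomial fitting is not design adaptive in this sense. On some designs its variance is too large by a factor of order $n$, for any bounded degree and any weights chosen without the responses. Third, interpolating and averaging is a complete method of variance reduction. For every design in every dimension, an average of rules using boundedly many observations is optimal up to constants. Under a bounded second derivative, the number of observations needed per rule lies between $3\cdot2^{d-1}-1$ and $2^{d+1}-1$. Finally, under the same smoothness and a continuous positive design density, the largest asymptotic variance reduction is of order $2^{d/2}/d^2$.

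Existing optimality results for local polynomials restrict the design. Fan [9] and Fan et al. [10] assume a positive continuous density. In that setting, and for one covariate, Armstrong and Kolesár [1] show that local linear regression stays highly efficient over the Hölder class. Gaïffas [13] allows a regularly varying density. Standard finite sample bounds [14, 21] involve the inverse of the smallest eigenvalue of the local design matrix. Irregular designs are treated in [18, 23] for smoothness at most one, under doubling or local mass conditions. Our Theorem 1 needs none of these conditions. Young, Shah and Samworth [22] reduce variance by adapting to non-Gaussian errors, a source of gain that is absent here.

For a given design, the optimal tradeoff between bias and variance is the value of a convex program, by Donoho [7] and Low [17]. Imbens and Wager [15] solve such programs numerically. This theory is our starting point, but it does not say what the optimal weights look like or when local fitting suffices. For the structure of the weights we use Fefferman's finiteness principle for smooth interpolation [11, 12], and add a duality argument that converts it into a statement about random noise. The number $3\cdot2^{d-1}$ is Shvartsman's for noiseless interpolation; see [3].

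Section 2 describes the estimators and Section 3 states the results. Section 4 concerns implementation and Section 5 discusses the scope of the results. Section 6 contains the proofs.

**2. Methodology.**

2.1. *Bias and variance.* We observe
$$Y_i=m(X_i)+\sigma_i\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\sigma_i>0$ are known and the $\varepsilon_i$ are independent $N(0,1)$ variables. The points $X_i\in\mathbb R^d$ are arbitrary and may repeat. Except in Theorem 2(b), all moments are conditional on them. Write $\beta=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$. For $g\in C^r(\mathbb R^d)$ put
$$[g]=\sup_{u\ne v}\ \sup_{|e|=1}\frac{|\partial_e^rg(u)-\partial_e^rg(v)|}{|u-v|^\alpha},\qquad \|g\|^2=\sum_{i=1}^n\frac{g(X_i)^2}{\sigma_i^2}.$$
The class is $\mathcal F=\{m:[m]\le1\}$. Any other radius reduces to this one by rescaling the responses. Let $D=\binom{d+r}{r}$ be the dimension of the space of polynomials of degree at most $r$.

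For an estimator $T$ of $m(x)$, define
$$\mathrm B(T)=\sup_{m\in\mathcal F}|\mathrm E_mT-m(x)|,\qquad \mathrm{SD}(T)=\sup_{m\in\mathcal F}\{\mathrm{Var}_m(T)\}^{1/2}.$$
A pair $(b,s)$ of positive numbers is *attainable* if some estimator has $\mathrm B(T)\le b$ and $\mathrm{SD}(T)\le s$. Let $R^*$ be the minimax mean squared error at $x$ over $\mathcal F$. Then $(R^{1/2},R^{1/2})$ is attainable for every $R>R^*$.

2.2. *Local polynomial regression.* Suppose first that $d=1$ or $r=0$. Given a kernel $K$ and a bandwidth $h$, put $u_i=(X_i-x)/h$, $w_i=K(u_i)/\sigma_i^2$ and $z_i=(1,u_i,\dots,u_i^r)^T$. Let
$$S_h=\sum_iw_iz_iz_i^T,\qquad a_h=S_h^{-1}e_1,\qquad V_h=e_1^TS_h^{-1}e_1 .$$
When $S_h$ is nonsingular, the local polynomial estimator of degree $r$ is
$$\widehat m_h=\sum_iw_iP_h(X_i)Y_i,\qquad P_h(X_i)=a_h^Tz_i .$$

In any dimension, let $\mathcal L_p$ be the set of all estimators $\sum_iw_iP(X_i)Y_i$, where $w_i\ge0$ and $P$ is a polynomial of degree at most $p$. The $w_i$ and $P$ may depend on $x$, the design and all known quantities, but not on the responses. This set contains the local polynomial fits of degree at most $p$ for all nonnegative kernels, bandwidth matrices and nearest neighbor windows. It also contains their ridged versions.

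2.3. *Variance reduced estimators.* A *$q$-point rule* is a linear estimator with at most $q$ nonzero coefficients. If its maximum bias is finite, it is exact for polynomials of degree $r$, so it is an interpolation rule. Consider convex combinations of such rules,
$$\widetilde m=\sum_j\pi_jT_j,\qquad \pi_j\ge0,\quad\sum_j\pi_j=1. \tag{2.1}$$
Averaging cannot raise the maximum bias above $\max_j\mathrm B(T_j)$, while it may reduce the variance greatly. The final estimator of [5] has this form, with two three-point rules applied to preliminary estimates. By an identity of Jacobi [16], a local polynomial estimator of degree $r$ has the form (2.1) with $q=D$.

**3. Theoretical results.** Constants $c,C>0$ may change from line to line. They depend only on $d$, $\beta$ and, where these appear, $K$, $p$ and $\kappa$.

3.1. *Univariate smoothing.*

ASSUMPTION $(C_K)$. $K$ is continuous, $0<K\le1$ on the open unit ball, and $K=0$ elsewhere.

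THEOREM 1. *Suppose that $d=1$ or $\beta\le1$. Assume $(C_K)$ and that the design has at least $r+1$ distinct points. For every $x$ and every attainable $(b,s)$, there is a bandwidth $h$ with*
$$\mathrm B(\widehat m_h)\le Cb,\qquad \mathrm{SD}(\widehat m_h)\le Cs .$$
*In particular, $\inf_h\sup_{m\in\mathcal F}\mathrm E_m\{\widehat m_h-m(x)\}^2\le CR^*$.*

The constant does not depend on $n$, the design, the error variances or $x$. The point $x$ may lie in a gap of the design or outside its range. The main step is the following bias bound.

PROPOSITION 1. *Suppose that $d=1$ or $\beta\le1$, and assume $(C_K)$. Whenever $S_h$ is nonsingular,*
$$\mathrm{Var}(\widehat m_h)\le V_h,\qquad \mathrm B(\widehat m_h)\le Cb_h,\qquad\text{where } b_h=h^\beta V_h/|a_h| .$$

REMARK 1. Since $V_h$ is the first coordinate of $a_h$, we have $b_h\le h^\beta$. Thus poor conditioning of $S_h$ never raises the bias above the order $h^\beta$. The factor $V_h/|a_h|$ can be arbitrarily small, and it is needed for Theorem 1.

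COROLLARY 1. *Under the conditions of Theorem 1, if $x$ is not a design point, then*
$$c\inf_h(b_h^2+V_h)\le R^*\le C\inf_h(b_h^2+V_h).$$

3.2. *Multivariate smoothing.* Theorem 1 has no analogue in the remaining cases.

THEOREM 2. *Let $d\ge2$, $\beta>1$ and $p\ge1$.*

(a) *For all sufficiently large $n$ and every $A\ge1$, there are a homoscedastic design of $n$ points, a point $x$ and a linear estimator $\widetilde m$ such that*
$$T\in\mathcal L_p,\quad \mathrm B(T)\le A\,\mathrm B(\widetilde m)\quad\Longrightarrow\quad \mathrm{Var}(T)\ge cn\,\mathrm{Var}(\widetilde m).$$
*For a suitable design and error variance, every $T\in\mathcal L_p$ has maximum mean squared error at least $cnR^*$.*

(b) *Let $\gamma=\min(\beta,2)$, and choose $\kappa\ge2\beta+p(p+1)+1$ with $(\gamma-1)(\kappa-1)\ge1$. There are discrete distributions $F$ and $Q$, with bounded supports, for which the following holds. Let the $X_i$ be sampled independently from $F$, let $\sigma_i=1$, and consider the unconditional risk*
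$$\sup_{m\in\mathcal F,\ |m|\le1}\mathrm E\int(\widehat m-m)^2\,dQ .$$
*Some estimator has risk $O(n^{-3/(2\kappa+1)})$. Every estimator that belongs to $\mathcal L_p$ at each point has risk at least $cn^{-3/(2\kappa+2)}(\log n)^{-4(\beta-1)}$ for all large $n$.*

REMARK 2. For local linear regression and $\beta=2$ we may take $\kappa=7$. The two rates are then $n^{-1/5}$ and $n^{-3/16}(\log n)^{-4}$. The designs consist of many close pairs of points along a curve. Each pair measures a slope with little bias, and averaging these slopes reduces the variance. A local polynomial fit can give opposite signs to the two members of only boundedly many pairs.

3.3. *Averaged interpolation.*

THEOREM 3. (a) *Let $d\ge1$ and $\beta>0$. For every design, every $x$ and every attainable $(b,s)$, there is an average (2.1) of $(2^D-1)$-point rules with*
$$\max_j\mathrm B(T_j)\le Cb,\qquad \mathrm{SD}(\widetilde m)\le Cs .$$
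*In particular, if $R^*<\infty$, such an average has maximum mean squared error at most $CR^*$.*

(b) *Let $\beta=2$ and $d\ge2$. For every $A$, there are a design of $3\cdot2^{d-1}-1$ points, a point $x$ and an attainable $(b,s)$ such that every estimator omitting an observation has maximum bias greater than $Ab$.*

REMARK 3. For $\beta=2$ we have $D=d+1$. Hence the smallest $q$ for which the displayed bounds in (a) can always be met by $q$-point rules satisfies
$$3\cdot2^{d-1}-1\le q\le2^{d+1}-1\qquad(d\ge2).$$
Local linear regression averages rules with only $d+1$ points.

3.4. *Regular designs.* Let $\beta=2$, and let $\widehat m_h$ be the local linear estimator in $\mathbb R^d$ with $K(u)=(1-|u|^2)_+$. This estimator is asymptotically minimax among linear estimators over Fan's class [10]. Its largest possible variance reduction over $\mathcal F$, at no cost in maximum bias, is
$$G_n=\frac{\mathrm{Var}(\widehat m_h)}{\inf\{\mathrm{SD}(T)^2:\ \mathrm B(T)\le\mathrm B(\widehat m_h)\}},$$
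where $T$ ranges over all estimators.

THEOREM 4. *Let $\beta=2$ and $\sigma_i=\sigma$. Suppose that the $X_i$ are independent with a density $f$ that is positive and continuous at $x$, and that $h\to0$ and $nh^d\to\infty$. For each fixed $d$ and $\epsilon>0$, with probability tending to one,*
$$\frac{2^{d/2}}{2(d+2)(d+4)}\le G_n\le\frac{12\cdot2^{d/2}}{(d+1)(d+3)}+\epsilon .$$

REMARK 4. For $d=1$ the upper bound is less than $2.13$. So the fixed-function factor $16/5$ of [5] must be paid for in maximum bias. On the other hand, the multivariate gains reported in [4] and [5, Section 6] are exponential in $d$. Theorem 4 shows that exponential gains survive under a uniform bias constraint, and that the correct base is $\sqrt2$.

REMARK 5. After the bandwidth is optimized, a variance ratio $G$ corresponds to a mean squared error ratio $G^{4/(d+4)}$. For both bounds in Theorem 4 this tends to $4$ as $d\to\infty$. Thus the asymptotic minimax efficiency of $\widehat m_h$ over $\mathcal F$, among linear estimators, tends to $1/4$.

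**4. Implementation.**

4.1. *Bandwidth selection.* By Proposition 1 and Corollary 1, minimizing $b_h^2+V_h$ gives a bandwidth that is optimal up to a constant, for every univariate design not containing $x$. For local linear regression with $\beta=2$, put $s_l=\sum_iw_iu_i^l$. The criterion is then
$$\frac{h^4s_2^2}{s_1^2+s_2^2}+\frac{s_2}{s_0s_2-s_1^2}.$$
It involves only the sums already needed for the estimator.

4.2. *Computation.* For $d\ge3$, the lower bound in Theorem 4 is achieved by
$$\widetilde m=\Big(1+\frac d2\Big)\overline m_{(1-1/d)H}-\frac d2\,\overline m_H,\qquad H^2=\frac{2(d+2)}{d+4}\,h^2, \tag{4.1}$$
where $\overline m_H$ is the local linear estimator with uniform weights on the ball of radius $H$. Combinations of two bandwidths go back to Schucany and Sommers [19], who used them to cancel the leading bias. The coefficients in (4.1) instead roughly halve the maximum bias, which permits a window about $\sqrt2$ times as wide. For irregular multivariate designs, optimal weights can be found by convex programming as in [15]. Theorem 3 describes the structure of nearly optimal weights, but we do not claim a faster algorithm.

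**5. Generalizations and limitations.** The bias and variance bounds for the linear estimators above use only the first two moments of the errors. Normality enters when they are compared with nonlinear estimators. Theorem 2 concerns prediction at points that carry little or no design mass, as under covariate shift. It does not assert a loss of rate for the error averaged over the design itself, and it does not cover weights selected from the responses. We have not optimized the constants or considered unknown smoothness. The exact value of $q$ in Remark 3 remains open.

**6. Proofs.** Throughout, $\varphi$ is a fixed smooth function on $\mathbb R^d$ with $0\le\varphi\le1$, equal to $1$ for $|u|\le1/4$ and to $0$ for $|u|\ge1/2$. The first lemma is essentially due to Donoho [7] and Low [17].

LEMMA 1. *The pair $(b,s)$ is attainable if and only if*
$$|g(x)|\le b[g]+s\|g\|\qquad\text{whenever }[g]<\infty. \tag{6.1}$$
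*It is then attained by a linear estimator.*

PROOF. Let $T$ attain $(b,s)$, let $[g]\le1$, and put $\psi(t)=\mathrm E_{tg}T$. The Cramér–Rao inequality gives $|\psi'(t)|\le s\|g\|$ for $|t|\le1$. Hence
$$2|g(x)|-2b\le|\psi(1)-\psi(-1)|\le2s\|g\|,$$
and (6.1) follows by scaling. Conversely, by the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms splits into two functionals, one dominated by each. So (6.1) yields $\lambda$ with $\sum\lambda_i^2\sigma_i^2\le s^2$ and $|g(x)-\sum\lambda_ig(X_i)|\le b[g]$ for all $g$. □

PROOF OF PROPOSITION 1. Take $x=0$ and write $P=P_h$, $V=V_h$ and $a=a_h$. We have
$$V=P(0)=\sum_iw_iP(X_i)^2 . \tag{6.2}$$
Since $w_i\sigma_i^2\le1$, the variance bound follows. If $r=0$, then $a=V$ and the bias is at most $h^\beta$. So let $d=1$ and $r\ge1$.

For a set $J$ of $r+1$ indices, let $Z_J$ be the matrix with rows $z_i^T$, $i\in J$, and put
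$$\pi_J=\frac{(\det Z_J)^2\prod_{i\in J}w_i}{\det S_h}.$$
These numbers sum to one by the Cauchy–Binet formula. If $\pi_J>0$, the nodes $X_i$, $i\in J$, are distinct. Let $L_i^J$ be the values at $0$ of their Lagrange basis polynomials. Jacobi's identity (see [6, 16]) states that
$$\widehat m_h=\sum_J\pi_J\sum_{i\in J}L_i^JY_i .$$

Fix $J$ with $\pi_J>0$ and $m\in\mathcal F$. Let $E_J=\sum_{i\in J}L_i^Jm(X_i)-m(0)$. We claim that
$$|E_J|\le\frac{Ch^\beta}{|a|}\sum_{i\in J}|L_i^J|\,|P(X_i)| . \tag{6.3}$$
If $0$ is a node, then $E_J=0$. Otherwise put $\omega=\prod_{i\in J}|X_i|$ and $\delta=\max_{i\in J}|X_i|<h$. Then $|E_J|$ is $\omega$ times the absolute divided difference of $m$ at the nodes and $0$. That divided difference is a difference of two values of $m^{(r)}/r!$, taken within the range of these points, divided by the length of the range. The length is at least $\delta$, so
$$|E_J|\le\omega\delta^{\alpha-1}.$$
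Next, $|L_i^J|\ge\omega\big/\big(\delta\prod_{j\in J\setminus\{i\}}|X_i-X_j|\big)$. Lagrange's formula for $P$ therefore gives
$$\omega\sup_{|u|\le\delta}|P(u)|\le2^r\delta^{r+1}\sum_{i\in J}|L_i^J|\,|P(X_i)| .$$
By equivalence of norms on polynomials, the supremum is at least $c(\delta/h)^r|a|$. Combining these bounds and using $\delta^\alpha\le h^\alpha$ proves (6.3).

It remains to average (6.3). By Cramer's rule, $L_i^J\det Z_J$ is the determinant of $Z_J$ with row $i$ replaced by $e_1^T$. Let $S_h'$ be $S_h$ with its first row and column deleted. The Cauchy–Binet formula for $S_h'$ gives
$$\sum_{J\ni i}\pi_J(L_i^J)^2\le w_i\frac{\det S_h'}{\det S_h}=w_iV .$$
Put $p_i=\sum_{J\ni i}\pi_J$, so that $\sum_ip_i=r+1$. Two applications of the Cauchy–Schwarz inequality, together with (6.2), yield
$$\sum_J\pi_J\sum_{i\in J}|L_i^J|\,|P(X_i)|\le\sum_i|P(X_i)|(p_iw_iV)^{1/2}\le(r+1)^{1/2}V .$$
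Hence the bias is at most $Ch^\beta V/|a|$. □

PROOF OF THEOREM 1. Take $x=0$. The function $g(u)=\varphi(u/h)P_h(u)$ has $g(0)=V_h$ and $[g]\le C|a_h|h^{-\beta}$. Since $K$ is bounded below on the support of $\varphi$, (6.2) gives $\|g\|^2\le CV_h$. By Lemma 1,
$$V_h\le C_1b|a_h|h^{-\beta}+C_1sV_h^{1/2},$$
where we may assume $C_1^2\ge1/K(0)$. Consequently,
$$V_h^{1/2}\ge2C_1s\quad\Longrightarrow\quad b_h\le2C_1b . \tag{6.4}$$

Let $h_0$ be the distance from $0$ to the $(r+1)$st nearest distinct design point. The function
$$V_h=\max_P\frac{P(0)^2}{\sum_iw_iP(X_i)^2},$$
where $P$ ranges over nonzero polynomials of degree at most $r$, is continuous on $(h_0,\infty)$. Applying (6.1) to polynomials shows that its limit as $h\to\infty$ is at most $s^2/K(0)$. Suppose that $V_h^{1/2}\ge2C_1s$ for some $h$. Then equality holds for some $h$, and (6.4) and Proposition 1 finish the proof.

Suppose instead that $V_h^{1/2}<2C_1s$ for all $h>h_0$. It suffices to show that the maximum bias tends to zero as $h\downarrow h_0$. If $h_0=0$, the bias vanishes for small $h$. So let $h_0>0$, and call $X_i$ inner if $|X_i|<h_0$. There are at most $r$ distinct inner points, and $w_i\to0$ at all other points. If $0$ were not a design point, a polynomial vanishing at the inner points but not at $0$ would show that $V_h\to\infty$. Hence $0$ is an inner point.

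The coefficients $\lambda_i=w_iP_h(X_i)$ satisfy $\lambda_i^2\le w_iV_h$, so they tend to zero at the points that are not inner. Exactness for polynomials then forces the total coefficients at the inner points to converge to a unit mass at $0$. The maximum bias is a finite seminorm on the finite-dimensional space of signed measures on the design that annihilate polynomials of degree $r$. It therefore tends to zero. □

PROOF OF COROLLARY 1. The upper bound follows from Proposition 1. For the lower bound, take $b=s=(2R^*)^{1/2}$ in the preceding proof. Since $x$ is not a design point, the first case occurs. The resulting bandwidth has $b_h^2+V_h\le CR^*$. □

We now construct the designs for Theorem 2. Put $\nu=p(p+1)$. Given an integer $N\ge2$ and $0<\ell\le1/8$, let
$$\tau=\ell/N,\qquad 0<\eta\le c_0\tau^\beta N^{-\nu},$$
where $c_0\le1/4$ is a small constant depending only on $p$. For $0\le k<N$, define
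$$y_k=\tau^\beta(k/N)^{p+1},\qquad v_k=k\tau e_1+y_ke_2,\qquad v_k'=v_k+\eta e_2 .$$
The point of estimation is $z=\ell e_2$. Put
$$\Lambda(g)=g(v_0)+\frac{\ell}{\eta N}\sum_k\{g(v_k')-g(v_k)\}.$$
Let $\gamma=\min(\beta,2)$, and let $H_g$ be the Hölder constant of $\nabla g$, with exponent $\gamma-1$, on the unit ball. The mean value theorem gives
$$|g(z)-\Lambda(g)|\le C\ell^\gamma H_g . \tag{6.5}$$

LEMMA 2. *Let $8\ell\le L\le1$ and $\sigma_i=\sigma$. Suppose that all design points with $|X_i|<L$ are among the $v_k$, $v_k'$ and $z$. Suppose that there are at most $n_1$ observations at each $v_k'$ and at most $n_2$ at $z$. There is a prior on $\{m\in\mathcal F:|m|\le1\}$, not depending on the design, such that every $T\in\mathcal L_p$ satisfies*
$$\ell\le CL^{1-\beta}\,\overline{\mathrm B}+C\sigma^{-1}\big(\eta n_1^{1/2}+\ell n_2^{1/2}\big)\mathrm{SD}(T).$$
*Here $\overline{\mathrm B}{}^2$ is the prior mean of the squared bias at $z$.*

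PROOF. Let $\mu_k$, $\mu_k'$ and $\mu$ be the total coefficients of $T$ at $v_k$, $v_k'$ and $z$. Call $k$ *cut* if $\mu_k\mu_k'<0$. We first show that at most $\nu$ indices are cut.

Let $P$ be the polynomial in the representation of $T$, and put $\widetilde P(\xi,\zeta)=P(\ell\xi e_1+\tau^\beta\zeta e_2)$. If $\widetilde P=0$, no index is cut. Otherwise, normalize $\widetilde P$ so that its largest absolute coefficient is $1$. The polynomial $W(\xi)=\widetilde P(\xi,\xi^{p+1})$ has degree at most $\nu$. It has the same nonzero coefficients as $\widetilde P$, because the exponents $i+(p+1)j$, $i+j\le p$, are distinct. If $k$ is cut, then $P$ changes sign between $v_k$ and $v_k'$, so $|W(k/N)|\le C\eta\tau^{-\beta}$. If $\nu+1$ indices were cut, Lagrange interpolation would bound every coefficient of $W$ by $CN^\nu\eta\tau^{-\beta}\le Cc_0$. This is impossible for small $c_0$.

Now let $\varphi_k(u)=\varphi\{(u-v_k)/\tau\}$. These functions have supports with disjoint interiors. Each equals $1$ at $v_k$ and $v_k'$ and vanishes at $z$. With $u_2$ denoting the second coordinate of $u$, put
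$$m_0(u)=u_2\varphi(u/L)-\sum_ky_k\varphi_k(u).$$
This function equals $0$ at $v_k$, $\eta$ at $v_k'$, $\ell$ at $z$, and $0$ at all other design points. For independent random signs $\theta,\theta_0,\dots,\theta_{N-1}$, take
$$m=c\Big(\theta L^{\beta-1}m_0+\tau^\beta\sum_k\theta_k\varphi_k\Big).$$
For small $c$ we have $[m]\le1$ and $|m|\le1$. Moreover,
$$\overline{\mathrm B}{}^2=c^2L^{2\beta-2}\Big(\eta\sum_k\mu_k'+\ell\mu-\ell\Big)^2+c^2\tau^{2\beta}\sum_k(\mu_k+\mu_k')^2 .$$
If $k$ is not cut, then $|\mu_k'|\le|\mu_k+\mu_k'|$. Since $\eta N^{1/2}\le\tau^\beta$, the sum of $\eta|\mu_k'|$ over these indices is at most $C\overline{\mathrm B}$. For each of the at most $\nu$ cut indices, use $|\mu_k'|\le n_1^{1/2}\mathrm{SD}(T)/\sigma$. Likewise $|\mu|\le n_2^{1/2}\mathrm{SD}(T)/\sigma$. The lemma follows from the triangle inequality. □

PROOF OF THEOREM 2. (a) Let $N=\lfloor(n-D)/2\rfloor$, and place one observation at each $v_k$ and $v_k'$. Fix $D$ points in $\{1\le|u|\le2\}$ whose values determine a polynomial of degree $r$. Place the remaining observations there, using each point at least once. Take $x=z$.

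By Taylor's theorem, $H_g\le C([g]+\sigma\|g\|)$. Also $|\Lambda(g)|\le C\sigma\ell\|g\|/(\eta N^{1/2})$, because $\eta N^{1/2}\le\ell$. By (6.5) and Lemma 1, a linear estimator $\widetilde m$ attains
$$b=C\ell^\gamma,\qquad s=\frac{C\sigma\ell}{\eta N^{1/2}} .$$
Apply Lemma 2 with $L=1$, $n_1=1$ and $n_2=0$. If $T\in\mathcal L_p$ and $\mathrm B(T)\le Ab$, then
$$\ell\le CA\ell^\gamma+C\eta\,\mathrm{SD}(T)/\sigma .$$
Since $\gamma>1$, we can choose $\ell$ so small that the first term on the right is at most $\ell/2$. Then $\mathrm{SD}(T)\ge c\sigma\ell/\eta\ge cn^{1/2}s$, which proves the first assertion. For the second, take $A=n^{1/2}$ and choose $\sigma$ so that $s=b$. Then $R^*\le2b^2$, while every $T\in\mathcal L_p$ has maximum mean squared error at least $cnb^2$.

(b) For each $j\ge j_0$, take the configuration with
$$\ell=2^{-j},\qquad N=2^j,\qquad\eta=\ell^\kappa,\qquad L=j^{-2}/4,$$
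and translate it by $e_1/j$. For large $j_0$, each configuration satisfies the restrictions on $\eta$ and $L$, and its ball of radius $L$ meets no other configuration. Let $F$ have mass proportional to $\ell^2$ at each $v_k$ and $v_k'$, and to $\ell^{2\kappa}$ at $z$. Let $Q$ have mass proportional to $\ell$ at $z$. The constants of proportionality are the same for all $j$.

If $m\in\mathcal F$ and $|m|\le1$, then $\nabla m$ and its Hölder constant of exponent $\gamma-1$ are bounded by $C$. A functional $\sum_vc_vm(v)$ has the unbiased estimator $n^{-1}\sum_ic_{X_i}Y_i/F\{X_i\}$, with variance at most $2n^{-1}\sum_vc_v^2/F\{v\}$. Estimate $m(z)$ either by $0$ or by the unbiased estimator of $m(v_0)$, $\Lambda(m)$ or $m(z)$. By (6.5), the respective contributions to the risk are at most constant multiples of
$$\ell,\qquad \ell^3+\frac1{n\ell},\qquad \ell^{2\gamma+1}+\frac{\ell^{2-2\kappa}}n,\qquad\frac{\ell^{1-2\kappa}}n .$$
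Put $\ell_1=n^{-1/(2\kappa+1)}$ and $\ell_2=\ell_1^{3/(2\gamma+1)}$. Use the four estimators, in this order, for
$$\ell<n^{-1/2},\qquad n^{-1/2}\le\ell<\ell_1,\qquad\ell_1\le\ell<\ell_2,\qquad\ell\ge\ell_2 .$$
Summing the geometric series bounds the risk by $C(n^{-1/2}+\ell_1^3+\ell_2^{1-2\kappa}/n)$. This is $O(\ell_1^3)$, since $\kappa\ge3$ and $4(\gamma-1)(\kappa-1)\ge3$.

For the lower bound, choose $j$ so that $\ell$ is within a factor $2$ of $n^{-1/(2\kappa+2)}$. With probability at least $1/2$, we can take $n_1\le Cn\ell^2$ and $n_2\le Cn\ell^{2\kappa}$ in Lemma 2. The first bound follows from Chernoff's inequality and a union bound, and the second from Markov's inequality. On this event $\eta^2n_1+\ell^2n_2\le C$, so
$$\overline{\mathrm B}{}^2+\mathrm{SD}(T)^2\ge cL^{2\beta-2}\ell^2 .$$
The prior does not depend on the design, so we may average over the design. Multiplying by $Q\{z\}$ bounds the risk below by $cL^{2\beta-2}\ell^3$, as required. □

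The next proof uses the following result. It is due to Fefferman [11, 12], and the number $2^D$ is due to Bierstone and Milman [2] and Shvartsman [20]. The norm in it is $[g]$ plus the supremum norms of the derivatives of orders $0,\dots,r$.

FINITENESS PRINCIPLE. *Let $E\subset\mathbb R^d$ be finite, $y:E\to\mathbb R$ and $t:E\to[0,\infty)$. Suppose that for each subset of at most $2^D$ points there is a function $g$ of norm at most $1$ with $|g-y|\le t$ on that subset. Then there is a function $g$ of norm at most $C_F$ with $|g-y|\le C_Ft$ on $E$. The constant $C_F\ge1$ depends only on $d$ and $\beta$.*

The same statement holds with $[g]$ in place of the norm, after enlarging $C_F$. To see this, replace each of the finitely many given functions by $\epsilon^\beta g(u/\epsilon)\varphi(u)$. For small $\epsilon$, these have norms bounded by a constant depending only on $d$ and $\beta$. Apply the principle on $\epsilon E$, with data $\epsilon^\beta y$ and $\epsilon^\beta t$. Then undo the dilation, which preserves the seminorm.

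PROOF OF THEOREM 3. (a) Put $q=2^D-1$. Let $\mathcal T$ be the set of coefficient vectors of $q$-point rules with maximum bias at most $2C_Fb$. We first prove that, whenever $t_i>0$ and $\sum_it_i^2/\sigma_i^2=(b/s)^2$,
$$\text{some }\lambda\in\mathcal T\text{ satisfies }\sum_i|\lambda_i|t_i\le2C_Fb. \tag{6.6}$$
For a set $J$ of at most $q$ indices, let
$$\rho_J=\sup\{g(x):\ [g]\le1,\ |g(X_i)|\le t_i\text{ for }i\in J\}.$$
Let $0<a<\min_J\rho_J$. Apply the finiteness principle to the set consisting of $x$ and the design points. At $x$, prescribe the value $a$ with tolerance $0$. At each other point, prescribe the value $0$, with tolerance the smallest $t_i$ occurring there. For subsets containing $x$, the hypothesis holds by the choice of $a$. For the other subsets, take $g=0$.

We obtain $g$ with $g(x)=a$, $[g]\le C_F$ and $|g(X_i)|\le C_Ft_i$ for all $i$. This includes any $i$ with $X_i=x$, because then $a<\rho_{\{i\}}\le t_i$. Lemma 1 gives $a\le2C_Fb$. Hence $\rho_J\le2C_Fb$ for some $J$, and so
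$$|g(x)|\le2C_Fb\Big([g]+\max_{i\in J}|g(X_i)|/t_i\Big)\qquad\text{for all }g .$$
Splitting the functional $g\mapsto g(x)$ as in Lemma 1 gives (6.6).

Let $U\subset\mathbb R^n$ be the closed convex hull of the vectors $(\sigma_i|\lambda_i|)_{i\le n}$, $\lambda\in\mathcal T$. It is nonempty by (6.6). Let $u^*$ be its element of smallest Euclidean norm, so that $\langle u,u^*\rangle\ge|u^*|^2$ for all $u\in U$. For $\epsilon>0$, apply (6.6) with
$$t_i=\frac bs\,\frac{\sigma_i(u_i^*+\epsilon)}{|u^*+\epsilon\mathbf 1|}.$$
This produces $u\in U$ such that
$$|u^*|^2\le\langle u,u^*+\epsilon\mathbf 1\rangle\le2C_Fs\,|u^*+\epsilon\mathbf 1| .$$
Letting $\epsilon\to0$ gives $|u^*|\le2C_Fs$. Therefore some finite convex combination of the generating vectors has norm at most $3C_Fs$. By the triangle inequality in each coordinate, the same combination of the rules has standard deviation at most $3C_Fs$.

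(b) We use nested pairs of nearly parallel sets, in the spirit of the noiseless examples of Shvartsman (see [3]). Let $\epsilon$ be small. For $j=2,\dots,d$, we construct a set $E_j$ of $3\cdot2^{j-2}$ points in the span of $e_1,\dots,e_j$. It contains $0$, has diameter at most $C\epsilon$, and has the following two properties.

(i) There are numbers $\lambda_v$ with $|\partial_jg(0)-\sum_{v\in E_j}\lambda_vg(v)|\le C[g]$ for all $g$.

(ii) For each $v\in E_j$ there is a function $G_v$, supported in the unit ball, with $[G_v]\le C\epsilon$ and $G_v(u)=u_j$ on $E_j\setminus\{v\}$.

Take $E_2=\{-\epsilon e_1,\,0,\,\epsilon e_1+\epsilon^2e_2\}$. Property (i) holds with $\lambda=\epsilon^{-2}(1,-2,1)$. Any two of the three points lie on a line $u_2=a_0+a_1u_1$ with $|a_0|,|a_1|\le\epsilon$. Hence $(a_0+a_1u_1)\varphi(u)$ serves for (ii).

Given $E_j$, let $O$ be the rotation of the $(e_j,e_{j+1})$ plane with $Oe_j=e_j\cos\epsilon+e_{j+1}\sin\epsilon$. Put
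$$\Phi_1(u)=\epsilon u,\qquad\Phi_2(u)=\epsilon(3e_1+Ou),\qquad E_{j+1}=\Phi_1(E_j)\cup\Phi_2(E_j).$$
Apply (i) to $g\circ\Phi_1$ and $g\circ\Phi_2$, and use $|\nabla g(3\epsilon e_1)-\nabla g(0)|\le3\epsilon[g]$. This gives
$$\epsilon\sin\epsilon\;\partial_{j+1}g(0)=\sum_v\lambda_v\{g(\Phi_2v)-\cos\epsilon\;g(\Phi_1v)\}+O(\epsilon^2[g]),$$
which proves (i) for $E_{j+1}$. For (ii), at the points $\Phi_2v$ and $\Phi_1v$ respectively, use
$$\epsilon\sin\epsilon\;G_v(\Phi_2^{-1}u)\qquad\text{and}\qquad\tan\epsilon\,\{u_j\varphi(u)-\epsilon G_v(\Phi_1^{-1}u)\}.$$
Both have seminorm $O(\epsilon)$. They take the required values because $u_{j+1}=0$ on $\Phi_1(E_j)$, while $u_{j+1}=u_j\tan\epsilon$ on $\Phi_2(E_j)$.

Now write $E=E_d$. Take $x=0$ and the design $(E\setminus\{0\})\cup(3e_1+E)$, which has $3\cdot2^{d-1}-1$ points. Applying (i) to $u_d-G_0(u)$ gives
$$-\lambda_0G_0(0)=1+O(\epsilon).$$
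Applying (i) to both copies of $E$ gives
$$\Big|\sum_{v\in E}\lambda_v\{g(v)-g(3e_1+v)\}\Big|\le C[g].$$
Solving for $g(0)$ yields a linear estimator with maximum bias at most $b=C/|\lambda_0|$.

Suppose that an estimator omits one observation. If the omitted point is $v\in E\setminus\{0\}$, put $g=G_v-G_0$. If it is $3e_1+v$, put $g(u)=u_d-G_0(u)-G_v(u-3e_1)$. In both cases $g$ vanishes at the remaining design points, $[g]\le C\epsilon$ and $g(0)=-G_0(0)$. The estimator has the same distribution under $\pm g/(C\epsilon)\in\mathcal F$. Its maximum bias is therefore at least $|G_0(0)|/(C\epsilon)\ge cb/\epsilon$, which exceeds $Ab$ for small $\epsilon$. □

PROOF OF THEOREM 4. Take $x=0$. Let $\omega_d$ be the volume of the unit ball, and express variances in units of $\sigma^2/\{nf(0)\}$.

Let $k$ be a bounded symmetric density supported in the unit ball. By the law of large numbers, the local linear estimator with kernel $k$ has coefficients
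$$\{1+o_P(1)\}\,\frac{k(X_i/h)}{nh^df(0)},$$
uniformly in $i$. It is exact for linear functions. The rescaled remainders $h^{-2}\{m(hu)-m(0)-h\nabla m(0)^Tu\}$, $m\in\mathcal F$, lie in a fixed compact set of continuous functions on the unit ball. Applying the law of large numbers to a finite net of this set shows that the bias equals
$$\int k(u)\{m(hu)-m(0)\}\,du+o_P(h^2),$$
uniformly over $\mathcal F$. The integral is at most $\frac12h^2\int|u|^2k(u)\,du$ in absolute value, with equality for $m(u)=|u|^2/2$. Thus, up to factors $1+o_P(1)$, the maximum bias and the variance of $\widehat m_h$ are
$$b=\frac{dh^2}{2(d+4)},\qquad v=\frac{2(d+2)}{(d+4)\,\omega_dh^d}.$$

For the upper bound on $G_n$, put $R=2^{1/2}h$ and
$$g(u)=\begin{cases}R^2/4-|u|^2/2,&|u|\le R/2,\\ (R-|u|)_+^2/2,&|u|>R/2.\end{cases}$$
This function is continuously differentiable, and the eigenvalues of its Hessian lie in $[-1,1]$ almost everywhere. So $[g]\le1$. Also $g(0)-b=R^2/(d+4)$. Since $0\le g(u)\le(R-|u|)_+^2/2$ everywhere,
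$$\int g^2\le\frac{6\,\omega_dR^{d+4}}{(d+1)(d+2)(d+3)(d+4)}.$$
Moreover $\|g\|^2=\{1+o_P(1)\}\,nf(0)\sigma^{-2}\int g^2$. By Lemma 1, every $T$ with $\mathrm B(T)\le\mathrm B(\widehat m_h)$ has maximum variance at least
$$\{1+o_P(1)\}\frac{(d+1)(d+2)(d+3)}{6(d+4)\,\omega_dR^d}.$$
Dividing $v$ by this quantity gives the upper bound.

The lower bound is trivial for $d\le2$, since $G_n\ge1$. For $d\ge3$, consider (4.1). Let $M(t)$ be the average of $m(tHu)-m(0)$ over $u$ in the unit ball. Then $M(0)=M'(0)=0$ and $|M''|\le H^2d/(d+2)$ almost everywhere. Up to a uniform $o_P(h^2)$, the bias of (4.1) is
$$\int_0^1\Big\{\Big(1+\frac d2\Big)\Big(1-\frac1d-t\Big)_+-\frac d2(1-t)\Big\}M''(t)\,dt .$$
The expression in braces equals $\frac12-\frac1d-t$ for $t\le1-1/d$. The integral of its absolute value over $[0,1]$ is $\frac14(1-1/d+2/d^2)<\frac14$. Since $H^2d/\{4(d+2)\}=b$, we have $\mathrm B(\widetilde m)\le\mathrm B(\widehat m_h)$ with probability tending to one.

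Up to a factor $1+o_P(1)$, the variance of (4.1) is
$$\frac{(1+d/2)^2(1-1/d)^{-d}-d-d^2/4}{\omega_dH^d}\le\frac{(d+2)^2}{\omega_dH^d}.$$
Finally, $H^d\ge2^{d/2}h^d/e$. The ratio of $v$ to the last display is therefore at least $(2/e)\,2^{d/2}/\{(d+2)(d+4)\}$, which exceeds the stated lower bound. □
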